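# A sharp accuracy threshold for constrained nonsmooth nonconvex optimization with unknown oracle errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonconvex optimization with an inequality constraint when values and subgradients carry errors bounded by constants $\sigma$ and $\varepsilon$ that the method does not know. Fix $C\ge2$ and $\alpha,\beta\ge0$. We ask for a Fritz John point, in the Goldstein sense and up to a prescribed tolerance, with feasibility and complementarity error $C\sigma+\alpha\varepsilon$ and stationarity error $C\varepsilon+\beta\sigma$. For weakly convex problems on convex compact sets, we prove that a number of oracle calls subexponential in the dimension suffices if and only if $\alpha\beta\ge1/4$. At and above this threshold, a deterministic proximal bundle method succeeds with a number of calls independent of the dimension. Below it, every randomized method needs exponentially many calls, even for smooth objectives evaluated exactly and a linear constraint. Hence errors $O(\sigma)$ and $O(\varepsilon)$ cannot be guaranteed together at subexponential cost, although they can if either error level is known. We also characterize all accuracy guarantees, linear or not, that can be certified from oracle data at subexponential cost.

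**Keywords** Constrained optimization · Nonconvex optimization · Inexact oracle · Proximal bundle method · Oracle complexity

**Mathematics Subject Classification** 90C26 · 49J52 · 90C60

## 1 Introduction

This paper concerns the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)\le0,\quad x\in\mathcal X, \tag{1.1}$$

in which $\mathcal X\subset\mathbf R^n$ is convex and compact, and $f,c$ may be nonsmooth and nonconvex. An oracle reports their values with error at most $\sigma$ and their subgradients with error at most $\varepsilon$. Neither number is known. This is the setting of Lv, Pang and Meng [17], and it occurs whenever evaluations come from a simulation or an inner solver of uncertain precision. We ask how accurately (1.1) can then be solved at reasonable cost.

For convex problems, bundle methods reach objective values whose accuracy is governed by that of the oracle, without being told the errors; see [6,13], and [1,14] for constraints. Nonconvex problems without a functional constraint were treated by Noll [19] and by Hare, Sagastizábal and Solodov [11]. The latter obtain stationarity error $\varepsilon$, whatever the value of $\sigma$, assuming among other things that their convexification parameters stay bounded. The method of [17] adds the constraint. It keeps the boundedness assumption, and its conclusion is an inequality on a ball whose radius is not controlled. Other noise-tolerant methods [2,20,21] take error bounds as input. For exact oracles, Grimmer and Jia [10] find approximate Fritz John (FJ) points with a dimension-free number of calls.

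These results suggest a goal for (1.1): feasibility and complementarity up to $O(\sigma)$, and stationarity up to $O(\varepsilon)$. We show that no efficient method achieves it, and we determine how much must be given up. Consider the guarantee

$$\text{feasibility and complementarity error}\le C\sigma+\alpha\varepsilon,\qquad \text{stationarity error}\le C\varepsilon+\beta\sigma. \tag{1.2}$$

Here the FJ multipliers sum to one, and a tolerance $\delta>0$ is allowed in both errors and as a sampling radius. The constants $C\ge2$ and $\alpha,\beta\ge0$ are fixed independently of the problem. Our main result, Theorem 6.2, is the following dichotomy for weakly convex problems.

- If $\alpha\beta\ge1/4$, a deterministic bundle method attains (1.2) in $O(\delta^{-5})$ calls, independently of $n$.
- If $\alpha\beta<1/4$, every randomized method attaining (1.2) needs $\exp(\Omega(n))$ calls. The tolerance and the diameter, Lipschitz and curvature bounds of the hard problems depend on $C,\alpha,\beta$, but not on $n$.

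The obstruction is computational, since exhaustive search attains the errors $(\sigma,\varepsilon)$. It also requires both levels to be unknown: if $\sigma$, $\varepsilon$ or their ratio is known, our method attains $(2\sigma,2\varepsilon)$. Theorem 6.1 gives a necessary and sufficient condition for arbitrary accuracy functions, when residuals are measured with the oracle's own data, as in a stopping test. Theorem 6.3 gives convergence for all lower-$C^1$ functions, with no assumption on the quantities generated by the method.

The exponential lower bounds of Kornowski [15] and Ding and Yuan [7,8] concern deterministic methods on general Lipschitz functions. That of Bernasconi et al. [3] concerns min-max problems. Ours holds for randomized methods on smooth minimization problems that are easy when the error levels are known. A cost of adapting to an unknown parameter is familiar in statistics [16], but there it comes from a lack of information.

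The inner iteration of our method follows Wolfe [24] and Goldstein [9], and is counted as in [10,25]. Raising the tolerances when the data become inconsistent is in the spirit of Kiwiel's noise attenuation [13]; we do it by cutting planes in the plane of error levels. The lower bound uses a hidden path as in Hirsch, Papadimitriou and Vavasis [12], separated by a code as in Rubinstein [22]. It also uses a chain argument of the kind in [4], and rapid oscillations as in Nash [18]. Its main new ingredient, Lemma 5.1, turns the disagreement between constraint values and constraint gradients into a force that has no potential.

Section 2 fixes the solution concept and the oracle. Section 3 states the algorithm, and Sect. 4 bounds its cost. The hard problems are built in Sect. 5, and the main theorems are proved in Sect. 6.

## 2 Background, assumptions and notation

Norms are Euclidean, $B_r(x)$ is a closed ball, $\partial$ is the Clarke subdifferential, and $N_{\mathcal X}$ is the normal cone. The letter $h$ stands for either $f$ or $c$.

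### 2.1 Background and assumptions

We assume that $f$ and $c$ are lower-$C^1$ on an open set containing $\mathcal X$. Let $L$ bound the norms of their subgradients on $\mathcal X$, and let $\Delta$ bound $\max_{\mathcal X}h-\min_{\mathcal X}h$ for both. Let $\omega(r)$ be the least nonnegative number such that

$$h(y)-h(x)\le\langle q,y-x\rangle+\omega(r)\|y-x\| \tag{2.1}$$

for both $h$, all $x,y\in\mathcal X$ with $\|x-y\|\le r$, and all $q\in\partial h(y)$.

For a lower-$C^1$ function, every point has a neighborhood on which (2.1) holds with any prescribed positive number in place of $\omega(r)$ [5,23]. By compactness, $\omega(r)\to0$ as $r\downarrow0$. For weakly convex functions, $\omega(r)=O(r)$.

For $s\ge0$ and $t\in\mathbf R$, define the nonempty set of labels $I_s(t)\subset\{f,c\}$ by

$$f\in I_s(t)\iff t\le s,\qquad c\in I_s(t)\iff t\ge-s.$$

**Definition 2.1** A point $x\in\mathcal X$ is an *$(r,s,e)$-FJ point* if $\|G+\nu\|\le e$ for some

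$$G\in\operatorname{conv}\{q:\ q\in\partial h(y),\ y\in\mathcal X\cap B_r(x),\ h\in I_s(c(y))\}$$

and some $\nu\in N_{\mathcal X}(x')$ with $x'\in\mathcal X\cap B_r(x)$.

This is a variant of the notion in [10]. For $r=0$ it says that some $\lambda\in[0,1]$ satisfies

$$\begin{gathered}\operatorname{dist}\big(0,(1-\lambda)\partial f(x)+\lambda\partial c(x)+N_{\mathcal X}(x)\big)\le e,\\ \lambda<1\Rightarrow c(x)\le s,\qquad\lambda>0\Rightarrow c(x)\ge-s.\end{gathered}\tag{2.2}$$

Thus $s$ measures feasibility and complementarity, and $e$ measures stationarity. The case $\lambda=1$ includes approximate stationary points of the infeasibility, which must be allowed because (1.1) may be infeasible. That case is excluded if $\operatorname{dist}(0,\partial c(x)+N_{\mathcal X}(x))>e$ wherever $c(x)\ge-s$. Then (2.2) is an approximate KKT condition with multiplier $\lambda/(1-\lambda)$.

**Lemma 2.1** *If $x^j$ is an $(r_j,s_j,e_j)$-FJ point and $(x^j,r_j,s_j,e_j)\to(x,0,s,e)$, then $x$ satisfies (2.2).*

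*Proof* By Carathéodory's theorem, each $G^j$ is a convex combination of $n+1$ subgradients. Along a subsequence their labels are constant, and the weights, the subgradients and the bounded normals $\nu^j$ converge. The claim follows because $c$ is continuous, the maps $\partial f,\partial c,N_{\mathcal X}$ have closed graphs, and subdifferentials are convex. □

### 2.2 Available information

At $y\in\mathcal X$ the oracle returns $\tilde f(y),\tilde c(y),g_f(y),g_c(y)$. It has *error bound* $p=(\sigma,\varepsilon)$ if

$$|\tilde h(y)-h(y)|\le\sigma,\qquad g_h(y)\in\partial h(y)+B_\varepsilon(0)\qquad\text{for all }y,h. \tag{2.3}$$

We call $x$ *$(r,s,e)$-certified* if it satisfies Definition 2.1 with $\{g_h(y)\}$ in place of $\partial h(y)$ and $\tilde c(y)$ in place of $c(y)$. Both notions are preserved when $r,s,e$ increase.

**Lemma 2.2**

(i) *Under (2.3), an $(r,s,e)$-certified point is an $(r,s+\sigma,e+\varepsilon)$-FJ point.*

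(ii) *For $r>0$, at most $(1+2\operatorname{diam}\mathcal X/r)^n$ calls determine an $(r,0,0)$-certified point.*

*Proof* For (i), use $I_s(\tilde c(y))\subset I_{s+\sigma}(c(y))$ and replace each $g_h(y)$ by a subgradient within distance $\varepsilon$.

For (ii), query a maximal subset of $\mathcal X$ whose points are at distance at least $r$ from each other. A volume comparison bounds its size. At each of its points $y$ select one $g_h(y)$ with $h\in I_0(\tilde c(y))$. Let $G(x)$ be their average with weights proportional to $\max\{0,r-\|x-y\|\}$. The continuous map $x\mapsto\operatorname{proj}_{\mathcal X}(x-G(x))$ has a fixed point by Brouwer's theorem, and there $-G(x)\in N_{\mathcal X}(x)$. □

Let $\mathcal S\subset\mathbf R^2_+$ be the set of error bounds considered possible. Complete ignorance corresponds to $\mathcal S=\mathbf R^2_+$. A *profile* is a pair of functions $a,b:\mathcal S\to[0,\infty)$ that are bounded on bounded sets.

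For $K\ge1$, a *$K$-instance* consists of a problem with $\operatorname{diam}\mathcal X\le K$, $L\le K$ and $\omega(r)\le Kr$ for all $r$, an oracle, and an error bound $p\in\mathcal S\cap[0,K]^2$ for that oracle. A method may know $\mathcal X$, $K$, $\mathcal S$, the profile and the tolerance. It is not told $p$. Only oracle calls are counted.

**Definition 2.2** A profile is *tractable* if, for all $K\ge1$ and $\delta>0$, some randomized method making at most $\exp(o(n))$ calls returns a $(\delta,a(p)+\delta,b(p)+\delta)$-FJ point with probability at least $2/3$ on every $K$-instance. It is *certifiable* if the same holds with certified points. It is *admissible* if

$$(a(p),b(q))\in[p,q]+\mathbf R^2_+\qquad\text{for all }p,q\in\mathcal S, \tag{2.4}$$

where $[p,q]$ is the segment joining $p$ and $q$.

Tractability is a weak requirement, since the cost may depend on $K$ and $\delta$ in any way.

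**Lemma 2.3**

(i) *The profile $(\sigma+\alpha\varepsilon,\ \varepsilon+\beta\sigma)$ is admissible if $\alpha,\beta\ge0$ and $\alpha\beta\ge1/4$.*

(ii) *The profile $(\sigma,\varepsilon)$ is admissible if $\mathcal S$ is totally ordered componentwise.*

*Proof* Write $p=(\sigma_p,\varepsilon_p)$ and $q=(\sigma_q,\varepsilon_q)$. In (i), the point $(a(p),b(q))$ dominates $(1-\theta)p+\theta q$ as soon as $\theta\sigma_q\le\alpha\varepsilon_p$ and $(1-\theta)\varepsilon_p\le\beta\sigma_q$. If $\sigma_q=0$ take $\theta=1$, and if $\varepsilon_p=0$ take $\theta=0$. Otherwise a suitable $\theta\in[0,1]$ exists because

$$\alpha\varepsilon_p/\sigma_q+\beta\sigma_q/\varepsilon_p\ge2\sqrt{\alpha\beta}\ge1.$$

In (ii), $(\sigma_p,\varepsilon_q)$ dominates the smaller of $p$ and $q$. □

## 3 Defining the inexact algorithm

### 3.1 The model

The method keeps a stability center $x$ and two targets $s,e$. Its bundle $\mathcal B$ is a finite subset of

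$$\operatorname{conv}\{g_h(y):\ y\in\mathcal X\cap B_r(x),\ h\in I_s(\tilde c(y))\}. \tag{3.1}$$

For a prox-parameter $\eta>0$, let $d$ solve

$$\varphi:=\min_{x+d\in\mathcal X}\ \max_{g\in\mathcal B}\langle g,d\rangle+\frac\eta2\|d\|^2. \tag{3.2}$$

The model has no linearization errors, so it needs no convexification. The optimality conditions give an aggregate $G\in\operatorname{conv}\mathcal B$ and $\nu\in N_{\mathcal X}(x+d)$ with

$$G+\nu+\eta d=0,\qquad\varphi=\langle G,d\rangle+\frac\eta2\|d\|^2. \tag{3.3}$$

Consequently,

$$\langle G,d'\rangle+\frac\eta2\|d'\|^2\ge\varphi+\frac\eta2\|d'-d\|^2\qquad\text{whenever }x+d'\in\mathcal X. \tag{3.4}$$

### 3.2 Inexact proximal bundle method

Descent is tested with subgradients. The reported values are then used to check whether the predicted descent took place over a whole run of serious steps. A failed check proves a linear inequality for the error levels. These inequalities are stored in a polygon $\Pi$, from which the next targets are read.

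**Algorithm 3.1**

**Step 0 Initialization.** Choose $x\in\mathcal X$, $r>0$, $\delta>0$ and an admissible profile. Set $\Pi=\mathbf R^2_+$ and call the oracle at $x$.

**Step 1 Start of a cycle.** Set

$$s=\delta+\inf_{\Pi\cap\mathcal S}a,\qquad e=\delta+\inf_{\Pi\cap\mathcal S}b,\qquad\eta=(e+3\delta)/r.$$

For both $h$, set $R_h=\tilde h(x)$ and $k_h=0$. Set $\mathcal B=\{g_h(x):h\in I_s(\tilde c(x))\}$.

**Step 2 Trial step and stopping test.** Solve (3.2). If $\|d\|\le r$, return $x$. Otherwise call the oracle at $y=x+rd/\|d\|\in\mathcal X$.

**Step 3 Acceptance test and bundle management.** If some $h\in I_s(\tilde c(y))$ satisfies

$$\langle g_h(y),y-x\rangle>-(e+2\delta)r, \tag{3.5}$$

declare a null step. Replace $\mathcal B$ by any subset of $\mathcal B\cup\{G,g_h(y)\}$ containing $G$ and $g_h(y)$, and go to Step 2.

Otherwise declare a serious step. For $h\in I_s(\tilde c(y))$, increase $k_h$ by one. For $h\notin I_s(\tilde c(y))$, reset $R_h=\tilde h(y)$ and $k_h=0$. Set $x=y$ and $\mathcal B=\{g_h(x):h\in I_s(\tilde c(x))\}$.

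**Step 4 Noise test.** If both $h$ satisfy

$$\tilde h(x)-R_h\le2s-\delta rk_h, \tag{3.6}$$

go to Step 2. Otherwise take an $h$ violating (3.6), intersect $\Pi$ with

$$\{(\sigma',\varepsilon'):\ 2\sigma'+rk_h\varepsilon'\ge2s+rk_he\}, \tag{3.7}$$

and go to Step 1.

The starting point need not be feasible, and two bundle elements suffice. None of $\sigma,\varepsilon,L,\Delta,\omega$ is an input.

## 4 Complexity analysis

Throughout this section (2.3) holds. We bound the serious steps in a cycle, the null steps at a center, and finally the number of cycles.

### 4.1 Serious steps

**Lemma 4.1** *In one cycle, at most $2J$ serious steps pass the noise test, where $J=(\Delta+2\sigma+2s)/(\delta r)$.*

*Proof* Two reported values of $h$ differ by at most $\Delta+2\sigma$. Hence (3.6) implies $k_h\le J$. Before the first reset of $R_c$, every serious step increases $k_c$, so at most $J$ of these steps pass.

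From the first reset on, $R_c<-s$. Each center that passes the test then has $\tilde c(x)\le R_c+2s<s$. Therefore $f\in I_s(\tilde c(x))$, and the step increased $k_f$. At most $J$ such steps can occur. □

### 4.2 Consecutive null steps

**Lemma 4.2** *Within a cycle, at most $1+3M^2/\delta^2$ consecutive trial points are generated from one center, where $M=L+\varepsilon$.*

*Proof* All bundle elements have norm at most $M$. Put $w=-\varphi-(e+2\delta)^2/(2\eta)$, so that $w\le M^2/(2\eta)$. Taking $d'=0$ in (3.4) gives $-\varphi\ge\eta\|d\|^2/2$. Whenever a trial point is generated we have $\|d\|>r$. Since $e\ge\delta$, this yields

$$w>\frac{(e+3\delta)^2-(e+2\delta)^2}{2\eta}>\frac{3\delta^2}\eta. \tag{4.1}$$

Suppose a null step adds $g$. By (3.3) and (3.5),

$$\langle g-G,d\rangle>-(e+2\delta)\|d\|-\varphi+\frac\eta2\|d\|^2\ge w.$$

For $\theta\in[0,1]$, the new model dominates $\langle G+\theta(g-G),\cdot\rangle$. By (3.4), the new optimal value satisfies

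$$\varphi^+\ge\varphi+\theta w+\min_{u}\Big\{\theta\langle g-G,u\rangle+\frac\eta2\|u\|^2\Big\}\ge\varphi+\theta w-\frac{2\theta^2M^2}\eta.$$

The choice $\theta=\eta w/(4M^2)$ gives $w^+\le w-\eta w^2/(8M^2)$. If another trial point follows, then $w^+>0$ and $1/w^+\ge1/w+\eta/(8M^2)$. By (4.1), this happens fewer than $8M^2/(3\delta^2)$ times in succession. □

### 4.3 Cycles and total cost

**Theorem 4.1** *Let $p'=(\sigma,\varepsilon+\max\{0,\omega(r)-\delta\})$, and suppose that $p'\in\mathcal S$. Put $\bar a=a(p')$ and $\bar b=b(p')$. Algorithm 3.1 returns an $(r,\bar a+\delta,\bar b+4\delta)$-certified point after at most*

$$1+\Big(1+\frac{\bar a+\bar b}\delta\Big)\Big(1+\frac{2(\Delta+2\sigma+2\bar a+2\delta)}{\delta r}\Big)\Big(1+\frac{3(L+\varepsilon)^2}{\delta^2}\Big) \tag{4.2}$$

*oracle calls.*

*Proof* We first show that $p'=(\sigma,\varepsilon')$ is never removed from $\Pi$. Since $R_h$ was last set there have been $k_h$ serious steps, and (3.5) failed for $h$ at each. By (2.1) and (2.3), the increment of the true value of $h$ at each of them is at most

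$$r(\varepsilon+\omega(r)-e-2\delta)\le r(\varepsilon'-e-\delta).$$

Thus $\tilde h(x)-R_h\le2\sigma+rk_h(\varepsilon'-e-\delta)$. If (3.6) fails, it follows that $p'$ belongs to (3.7). In particular Step 1 is well defined, $s\le\bar a+\delta$ and $e\le\bar b+\delta$.

The polygon $\Pi$ is closed and convex, and $\Pi+\mathbf R^2_+=\Pi$. By (2.4), it contains $(a(p),b(q))$ for all $p,q\in\Pi\cap\mathcal S$. Taking infima shows that $(s-\delta,e-\delta)\in\Pi$ at the start of every cycle.

If $s^+,e^+$ are the targets following the cut (3.7), then $(s^+-\delta,e^+-\delta)$ satisfies that cut. Hence $s^+\ge s+\delta$ or $e^+\ge e+\delta$. Neither target ever decreases, so there are at most $1+(\bar a+\bar b)/\delta$ cycles. Lemmas 4.1 and 4.2 now give (4.2).

At termination, (3.3) gives $\|G+\nu\|\le\eta r=e+3\delta$. The aggregate belongs to (3.1), and $\nu$ is normal to $\mathcal X$ at $x+d\in B_r(x)$. This is the required certificate. □

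When $\sigma,\varepsilon,\bar a,\bar b=O(\delta)$ and $L,\Delta$ are fixed, (4.2) has the order $r^{-1}\delta^{-3}$ known for exact oracles [10,25].

## 5 Problems requiring exponentially many calls

Our hard oracle reports the values of one linear constraint and the gradient of another. A method cannot tell which report is wrong, so its output must be acceptable under both explanations.

**Theorem 5.1** *There are absolute constants $\kappa_0>0$ and $n_0$ with the following property. Let $\sigma_0,\varepsilon_0>0$ and $s,e,E\ge0$ satisfy*

$$s/\sigma_0+e/\varepsilon_0<1. \tag{5.1}$$

*Then there are $K\ge1$ and $r>0$ such that, for every $n\ge n_0$, there exist a convex compact $\mathcal X\subset\mathbf R^n$, linear functions $c_\mu$ for $\mu\in[0,1]$, and a finitely supported random $C^\infty$ function $f$, for which the following hold.*

(i) *The diameter of $\mathcal X$, and the norms of $\nabla f,\nabla^2f,\nabla c_\mu$ on $\mathcal X$, are at most $K$. The oracle*

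$$\tilde f=f,\qquad g_f=\nabla f,\qquad\tilde c=c_1,\qquad g_c=\nabla c_0 \tag{5.2}$$

*has error bound $((1-\mu)\sigma_0,\mu\varepsilon_0)$ for the problem $(f,c_\mu)$.*

(ii) *For any randomized method making at most $\exp(\kappa_0n)$ calls, the probability is less than $1/3$ that its output has both of these properties:*

- **(V)** *it is $(r,s,E)$-certified, or is an $(r,s,E)$-FJ point of $(f,c_1)$;*
- **(G)** *it is $(r,E,e)$-certified, or is an $(r,E,e)$-FJ point of $(f,c_0)$.*

The proof occupies this section. By (5.1), we may fix numbers with

$$s/\sigma_0<a_1,\qquad e/\varepsilon_0<b_3<b_2<b_1,\qquad a_1+b_1<1.$$

### 5.1 A periodic function that pushes in one direction

Up to scaling, the two constraints will be $c_1=z-t$ and $c_0=z$, where $t\in[-1,1]$ and $z$ are scalar variables. Property (V) keeps $z$ near $t$. Property (G) makes $t$ nearly stationary with $z$ held fixed. The next lemma exploits this mismatch.

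**Lemma 5.1** *For every $Q_0>0$ there are $1$-periodic $C^\infty$ functions $\Phi,\Gamma,\Lambda$, with $\Lambda\ge1$, such that*

$$P(\theta,t,z)=\Phi(\theta)+\Gamma(\theta)t-\Lambda(\theta)z$$

*satisfies $\partial_\theta P\ge Q_0$ whenever*

$$|t|\le1,\qquad|z-t|\le a_1,\qquad\operatorname{dist}\big(0,\Gamma(\theta)+N_{[-1,1]}(t)\big)\le b_1\Lambda(\theta). \tag{5.3}$$

*Proof* Choose $b'\in(b_1,1-a_1)$, and then $R>1$ with

$$(1-a_1)(R-1)>b'R+b_1. \tag{5.4}$$

Let $(\Lambda,\Gamma)$ travel once per period around the rectangle

$$(1,b'R)\to(R,b'R)\to(R,-b'R)\to(1,-b'R)\to(1,b'R).$$

We take the motion to be $C^\infty$, monotone along each side, and at rest at the corners.

Let $Z(\theta)$ be the set of $(t,z)$ satisfying (5.3). These sets are nonempty and uniformly bounded, and $Z$ has closed graph. Hence

$$q(\theta)=\min_{(t,z)\in Z(\theta)}\{\Gamma'(\theta)t-\Lambda'(\theta)z\}$$

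is bounded, periodic and lower semicontinuous. In (5.3), the inequality $\Gamma>b_1\Lambda$ forces $t=-1$, and $\Gamma<-b_1\Lambda$ forces $t=1$. We integrate $q$ over the four sides.

- On the first, $t=-1$, $z\le-(1-a_1)$ and $\Lambda$ increases. The integral is at least $(1-a_1)(R-1)$.
- On the second, $|t|\le1$ gives at least $-2b'R$.
- On the third, $t=1$, $z\ge1-a_1$ and $\Lambda$ decreases. The integral is at least $(1-a_1)(R-1)$.
- On the fourth, $\Gamma$ increases and $t=1$ while $\Gamma<-b_1$. The integral is at least $(b'R-b_1)-(b'R+b_1)=-2b_1$.

By (5.4), $q$ has positive mean. It is an increasing limit of continuous periodic functions, each of which can be approximated uniformly from below by smooth ones. So there is a smooth periodic $q_0\le q$ with mean $\bar q>0$.

Define $\Phi$ by $\Phi'=\bar q-q_0$. It is periodic, and $\partial_\theta P\ge\bar q$ under (5.3). Finally multiply $\Phi,\Gamma,\Lambda$ by $\max\{1,Q_0/\bar q\}$, which leaves (5.3) unchanged. □

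### 5.2 A hidden curve

In Sects. 5.2–5.4, $x$ ranges over $\mathbf R^{n-2}$ and $\mathbb B=B_{40}(0)$. Let $v_0$ be the first coordinate vector. For an absolute $\kappa_1>0$ and all large $n$, there is a set $\mathcal C\subset v_0^\perp$ of at least $\exp(\kappa_1n)$ unit vectors with

$$|\langle v,v'\rangle|\le1/3200\qquad(v\ne v').$$

Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Moreover,

$$\#\{v\in\mathcal C:\langle x,v\rangle\ge1\}\le3200\qquad\text{for }x\in\mathbb B. \tag{5.5}$$

To see this, sum $j$ such vectors. The Cauchy–Schwarz inequality gives $j^2\le1600(j+j^2/3200)$.

Fix two $C^\infty$ functions on $\mathbf R$. The first, $\chi$, is nondecreasing, with $\chi(\tau)=\tau$ for $\tau\le7$ and $\chi(\tau)=8$ for $\tau\ge9$. The second, $\psi$, takes values in $[0,5]$, vanishes outside $(0,5)$, and has $\psi(\tau)=\tau$ on $[1,4]$. For an integer $T\ge7$ and distinct $v_2,\dots,v_T\in\mathcal C$, put

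$$\gamma(\tau)=\chi(\tau)v_0+\sum_{i=2}^T\psi(\tau-i)v_i,\qquad-3\le\tau\le T.$$

At most five terms of the sum are nonzero. Thus $\|\gamma\|\le33$, and the first three derivatives of $\gamma$ have absolute bounds. Also $\gamma(\tau)=\tau v_0$ for $\tau\le2$. We claim that

$$\|\gamma(\tau')-\gamma(\tau)\|\ge\tfrac12\min\{\tau'-\tau,2\}\qquad(\tau<\tau'). \tag{5.6}$$

For $\tau\le5$, the $v_0$ coordinate proves this. For $\tau>5$ and $\tau'-\tau\le2$, the coefficient of $v_{\lfloor\tau\rfloor-1}$ changes by $\tau'-\tau$. For $\tau>5$ and $\tau'-\tau>2$, that of $v_{\lfloor\tau\rfloor-3}$ changes by at least $3$. At most ten vectors of $\mathcal C$ are involved, and their Gram matrix has eigenvalues at least $1/4$. This proves (5.6), and in particular $\|\gamma'\|\ge1/2$.

Let $d(x)$ be the distance from $x$ to the curve, and let $\kappa\in(0,1/100)$ be a sufficiently small absolute constant. If $d(x)<7\kappa$, any two nearest parameters differ by less than $28\kappa$, by (5.6). On the closed interval between them, the second derivative of $\frac12\|x-\gamma(\cdot)\|^2$ is

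$$\|\gamma'\|^2-\langle x-\gamma,\gamma''\rangle\ge\tfrac14-O(\kappa)\ge\tfrac18.$$

So the nearest parameter $\tau(x)$ is unique, and hence continuous. Consider the open tube

$$U=\{x:\ d(x)<7\kappa,\ -3<\tau(x)<T\}\subset\operatorname{int}\mathbb B.$$

On $U$, the function $\tau$ is smooth by the implicit function theorem. With $y=x-\gamma(\tau(x))$, we have

$$y\perp\gamma',\qquad\nabla(d^2/2)=y,\qquad\nabla\tau=\frac{\gamma'}{\|\gamma'\|^2-\langle y,\gamma''\rangle}. \tag{5.7}$$

It follows that $\|\nabla\tau\|\ge j_0$ for an absolute $j_0>0$. The gradients and Hessians of $\tau$ and $d^2$ have absolute bounds, in the Euclidean and operator norms respectively.

Fix $C^\infty$ functions of one variable as follows.

- $W$ is nondecreasing, constant on $[0,\kappa]$ and zero on $[5\kappa,\infty)$, with $W'\ge41$ on $[2\kappa,4\kappa]$.
- $M_-$ has values in $[0,1]$, equals $1$ on $[0,2\kappa]$, and vanishes on $[3\kappa,\infty)$.
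- $M_+$ has values in $[0,1]$, equals $1$ on $[4\kappa,5\kappa]$, and vanishes outside $(3\kappa,6\kappa)$.
- $\zeta$ is nondecreasing, equals $0$ on $(-\infty,-2]$, and equals $1$ on $[-1,\infty)$.

Put $\xi(\tau)=\zeta(\tau)\zeta(T-3-\tau)$ and

$$u(x)=\tfrac12\|x\|^2+\xi(\tau(x))W(d(x)),\qquad m_\pm(x)=\xi(\tau(x))M_\pm(d(x)).$$

The terms containing $\xi$ have compact support in $U$. We extend them, and all products containing $m_\pm$, by zero outside $U$. Then $u$ and $m_\pm$ are smooth, with absolute bounds on their gradients and Hessians in $\mathbb B$.

Define $\operatorname{lev}(x)$ as the largest $i\in\{2,\dots,T\}$ with $\langle x,v_i\rangle\ge1$, or as $1$ if there is none. From now on, $Q_0=\max\{3,41/j_0\}$.

**Lemma 5.2**

(i) *If $\|x-\hat x\|<1$ and $\|x-\gamma(\tau)\|<7\kappa$, then $\tau<\operatorname{lev}(\hat x)+4$. Consequently, two sequences of the same length that agree up to index $j+3$, and for which $\operatorname{lev}(\hat x)\le j$, define the same $U,\tau,u,m_\pm$ near $\hat x$.*

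(ii) *Let $x\in\mathbb B$, and suppose that $x\notin U$ or $\tau(x)\le T-2$. For all $Q\ge Q_0$ and $\nu\in N_{\mathbb B}(x)$, the vector*

$$V=\nabla u(x)+Q\,(m_+(x)-m_-(x))\nabla\tau(x)+\nu$$

*has norm at least $\kappa$.*

*Proof* (i) The inequality is clear for $\tau<5$. Otherwise let $i=\lfloor\tau\rfloor-3$. Then $\langle\hat x,v_i\rangle\ge3-20/3200-7\kappa-1\ge1$, so $i\le\operatorname{lev}(\hat x)$. The second assertion follows because the part $\tau<j+4$ of the curve involves no $v_i$ with $i>j+3$.

(ii) If $x\notin U$, then $V=x+\nu$ and $\|V\|\ge\|x\|$. Since $\gamma(0)=0$, (5.6) shows that every point of norm less than $7\kappa$ lies in $U$. So $\|V\|\ge7\kappa$. For the rest of the proof, $x\in U$ and $\nu=0$.

Suppose that $\tau\le2$. Then $x=\tau v_0+y$ and $\nabla\tau=v_0$. If $d\ge2\kappa$, we have $\langle V,y/d\rangle=d+\xi W'\ge2\kappa$. If $d<2\kappa$, then $W\le0$ and $\xi'\ge0$ give

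$$\langle V,v_0\rangle=\tau+\xi'W-Q\xi\le\tau-Q\xi\le-1.$$

The last inequality holds because either $\tau\le-1$, or $\xi=1$ and $Q\ge3$.

Suppose that $2<\tau\le T-2$. Then $\xi=1$ and $\xi'=0$, so

$$V=x+W'(d)\,y/d+Q\,(M_+(d)-M_-(d))\nabla\tau,$$

where the middle term is zero for $d\le\kappa$. The last two terms are orthogonal by (5.7). There are three cases.

- If $d\le2\kappa$ or $4\kappa\le d\le5\kappa$, the component of $V$ along $\nabla\tau$ has absolute value at least $Qj_0-40\ge1$.
- If $2\kappa\le d\le4\kappa$, then $\langle V,y/d\rangle\ge41-40=1$.
- If $d\ge5\kappa$, then $W'=M_-=0$ and $\langle\nabla\tau,v_0\rangle\ge0$. Hence $\langle V,v_0\rangle\ge\chi(\tau)-7\kappa\ge1$. □

### 5.3 The objective

Take $P$ from Lemma 5.1. For constants $k,\vartheta>0$, define

$$F(x,t,z)=u(x)+\frac1k\Big[m_+(x)P(k\tau(x),t,z)+m_-(x)P(-k\tau(x),t,z)-\vartheta z\Big],$$

and let $\mathcal Y=\mathbb B\times[-1,1]\times[-3,3]$.

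**Lemma 5.3** *One can choose $k,\vartheta$, independently of $n$, $T$ and the sequence, so that $D:=-\partial_zF$ satisfies $\vartheta/k\le D\le1$ and the following holds. If $(x,t,z)\in\mathcal Y$ satisfies*

$$\begin{gathered}|z-t|\le a_1,\qquad\operatorname{dist}(0,\partial_tF+N_{[-1,1]}(t))\le b_2D,\\ \operatorname{dist}(0,\nabla_xF+N_{\mathbb B}(x))\le\kappa/4,\end{gathered}\tag{5.8}$$

*then $x\in U$ and $\tau(x)>T-2$.*

*Proof* Put $m=m_++m_-$. At any point at most one of $m_\pm$ is nonzero. Since both are nonnegative, each has zero gradient wherever it vanishes. If $m(x)=0$, then $D=\vartheta/k$ and $\nabla_xF=\nabla u$, so Lemma 5.2(ii) gives the last assertion.

Otherwise let $\theta=\pm k\tau(x)$, with the sign of the nonzero term. Evaluating $P,\Gamma,\Lambda$ at this $\theta$, we find

$$\nabla_xF=\nabla u+\partial_\theta P\,(m_+-m_-)\nabla\tau+\frac{P\nabla m}k,\qquad\partial_tF=\frac{m\Gamma}k,\qquad D=\frac{m\Lambda+\vartheta}k.$$

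By periodicity, $P$ and its derivatives are bounded for $|t|\le1$ and $|z|\le3$. We may therefore choose, in this order and uniformly over all points:

- $k\ge1+\max\Lambda$ with $\|P\nabla m\|/k\le\kappa/4$;
- $m_*>0$ with $m_*|\partial_\theta P-Q_0|\,\|\nabla\tau\|\le\kappa/4$;
- $\vartheta\in(0,1]$ with $b_2(1+\vartheta/m_*)\le b_1$.

The bounds on $D$ follow. Now assume (5.8). If $m\ge m_*$, then $\Lambda\ge1$ gives

$$\operatorname{dist}(0,\Gamma+N_{[-1,1]}(t))\le b_2(\Lambda+\vartheta/m)\le b_1\Lambda.$$

By Lemma 5.1, $Q:=\partial_\theta P\ge Q_0$. If $m<m_*$, take $Q=Q_0$ instead. In both cases $\nabla_xF$ is within $\kappa/2$ of $\nabla u+Q(m_+-m_-)\nabla\tau$. Thus some normal $\nu$ gives $\|V\|\le3\kappa/4$, and Lemma 5.2(ii) forces $x\in U$ and $\tau(x)>T-2$. □

### 5.4 Proof of Theorem 5.1

*Scaling.* Choose $\iota\in(0,1/2]$ so small that

$$\varepsilon_0/\iota>E+1,\qquad3\iota\le\kappa/4,\qquad b_3\frac{1+\iota}{1-\iota}\le b_2.$$

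Set $\ell=\iota\sigma_0/\varepsilon_0$ and $H=k/(\vartheta\iota)$, so that $HD\ge1/\iota$. Let $\mathcal X$ be the image of $\mathcal Y$ under $(x,t,z)\mapsto w=(\ell x,\sigma_0t/\varepsilon_0,\ell z)$, and define

$$f(w)=\sigma_0HF(x,t,z),\qquad c_\mu(w)=\sigma_0(z-\mu t).$$

Their gradients with respect to $w$ are

$$\nabla f=\varepsilon_0H\big(\nabla_xF/\iota,\ \partial_tF,\ -D/\iota\big),\qquad\nabla c_\mu=\varepsilon_0\big(0,\,-\mu,\,1/\iota\big). \tag{5.9}$$

We have $|c_1-c_\mu|\le(1-\mu)\sigma_0$ on $\mathcal X$ and $\|\nabla c_0-\nabla c_\mu\|=\mu\varepsilon_0$. All derivative bounds above are independent of $n$, $T$ and the sequence. So (i) holds with some $K$ independent of them. Choose $r\in(0,\ell)$ with

$$2Kr\le1,\qquad s+4Kr\le a_1\sigma_0,\qquad e+2Kr\le b_3\varepsilon_0.$$

*Location of acceptable outputs.* Let $\hat w$, with first block $\ell\hat x$, have properties (V) and (G).

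In (V), let $w'$ be the point where the normal $\nu$ is taken, and let $\lambda$ be the total weight of the constraint. All sampled points are within $2r$ of $w'$. Hence, for some $\mu\in\{0,1\}$,

$$\|(1-\lambda)\nabla f(w')+\lambda\nabla c_\mu+\nu\|\le E+1. \tag{5.10}$$

If $c_1(w')>s+2Kr$, then $\lambda=1$ and $z>-1$ at $w'$. The last coordinate of $\nu$ is then nonnegative, so that of the vector in (5.10) is at least $\varepsilon_0/\iota$. If $c_1(w')<-s-2Kr$, then $\lambda=0$ and $z<1$, and that coordinate is at most $-\varepsilon_0/\iota$. Both cases contradict (5.10). Therefore $|c_1|\le s+4Kr$ on $B_r(\hat w)$, and so $|z-t|\le a_1$ on that ball.

In the same way, (G) gives $w''\in\mathcal X\cap B_r(\hat w)$, a new $\lambda\in[0,1]$ and $\nu\in N_{\mathcal X}(w'')$ with

$$\|(1-\lambda)\nabla f(w'')+\lambda\nabla c_0+\nu\|\le b_3\varepsilon_0.$$

Let $(x,t,z)$ correspond to $w''$. Since $|z|<2$, the last coordinate of $\nu$ vanishes. Put $\rho=(1-\lambda)H$. Reading the three blocks of (5.9), and using $b_3<1$, we obtain

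$$|\lambda-\rho D|\le\iota,\qquad\rho\operatorname{dist}(0,\partial_tF+N_{[-1,1]}(t))\le b_3,\qquad\rho\operatorname{dist}(0,\nabla_xF+N_{\mathbb B}(x))\le\iota.$$

Now $\lambda=1-\rho/H\ge1-\iota\rho D$. The first inequality thus gives $(1+\iota)\rho D\ge1-\iota$, that is,

$$\frac1\rho\le\frac{1+\iota}{1-\iota}\,D\le3.$$

The other two inequalities then imply (5.8). By Lemma 5.3, $x\in U$ and $\tau(x)>T-2$. Since $\|x-\hat x\|\le r/\ell<1$, Lemma 5.2(i) yields

$$\operatorname{lev}(\hat x)>T-6. \tag{5.11}$$

*Counting calls.* Let $\kappa_0=\kappa_1/3$, $N=\lfloor\exp(\kappa_0n)\rfloor$ and $T=3N+7$. Draw $(v_2,\dots,v_T)$ uniformly among sequences of distinct elements of $\mathcal C$. By conditioning on its random choices, we may assume that the method is deterministic. We may also assume that it makes exactly $N$ calls.

Let $x^1,\dots,x^N\in\mathbb B$ be the unscaled first blocks of its queries, and $x^{N+1}$ that of its output. Let $\mathcal E_j$ be the event that $\operatorname{lev}(x^i)\le3i-2$ for all $i\le j$, with $\mathcal E_0$ certain.

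Consider two sequences in $\mathcal E_{j-1}$ that agree up to index $3j-2$. By Lemma 5.2(i) and induction, they give the same first $j-1$ oracle answers, and hence the same $x^j$. So on $\mathcal E_{j-1}$ the point $x^j$ is a function of this prefix.

Conditionally on the prefix, each later $v_i$ is uniform on at least $|\mathcal C|-T$ vectors. By (5.5) and a union bound,

$$\Pr(\mathcal E_{j-1}\setminus\mathcal E_j)\le\frac{3200\,T}{|\mathcal C|-T}.$$

Thus $\mathcal E_{N+1}$ fails with probability at most $3200\,T(N+1)/(|\mathcal C|-T)$. This is less than $1/3$ for all $n$ beyond an absolute $n_0$. On $\mathcal E_{N+1}$ the output has level at most $3N+1=T-6$, so it violates (5.11). □

The argument is unchanged if the oracle also returns all higher derivatives of $f$, and if the whole family $c_\mu$ is disclosed in advance.

## 6 Convergence and optimality results

We first determine which profiles can be certified.

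**Theorem 6.1** *For any nonempty $\mathcal S\subset\mathbf R^2_+$, a profile is certifiable if and only if it is admissible. More precisely:*

- *If (2.4) holds, Algorithm 3.1 meets the requirement deterministically in $O(\delta^{-5})$ calls for $\delta\le1$. The implied constant depends only on $K$ and the profile.*
- *If (2.4) fails, there are $K$ and $\delta>0$ for which every randomized method meeting the requirement needs more than $\exp(\kappa_0n)$ calls, for all $n\ge n_0$.*

*Proof* Suppose that (2.4) holds. Run the algorithm with tolerance $\delta/4$ and radius $\delta/(4K)$. Then $p'=p$ in Theorem 4.1, and we may take $\Delta=K^2$. That theorem gives the first assertion.

Suppose that (2.4) fails at $p,q$. Strictly separate $(a(p),b(q))$ from the closed convex set $[p,q]+\mathbf R^2_+$. This gives a linear functional with nonnegative coefficients that is smaller at $(a(p),b(q))$ than at both $p$ and $q$. A small perturbation makes both coefficients positive. After normalization, there are $\sigma_0,\varepsilon_0>0$ with

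$$\frac{a(p)}{\sigma_0}+\frac{b(q)}{\varepsilon_0}<1\le\frac\sigma{\sigma_0}+\frac\varepsilon{\varepsilon_0}\qquad\text{for }(\sigma,\varepsilon)\in\{p,q\}.$$

Choose $s>a(p)$ and $e>b(q)$ satisfying (5.1), and let $E=1+\max\{b(p),a(q)\}$. Apply Theorem 5.1, enlarge $K$ so that $p,q\in[0,K]^2$, and put $\delta=\min\{1,r,s-a(p),e-b(q)\}$.

For $(\sigma,\varepsilon)\in\{p,q\}$, the oracle (5.2) has error bound $(\sigma,\varepsilon)$ for $(f,c_\mu)$ with $\mu=\min\{1,\varepsilon/\varepsilon_0\}$. We thus have two $K$-instances with the same oracle, on which a method has the same output distribution. The requirement for $p$ gives (V), and that for $q$ gives (G), each with probability at least $2/3$. Both therefore hold with probability at least $1/3$, for every $f$. Theorem 5.1(ii) completes the proof. □

We now turn to the residuals of the true problem.

**Theorem 6.2**

(i) *Let $\sigma_0,\varepsilon_0>0$, and let $\mathcal S$ contain $(\sigma_0,0)$ and $(0,\varepsilon_0)$. Every tractable profile $(A,B)$ satisfies*

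$$\frac{A(0,\varepsilon_0)}{\sigma_0}+\frac{B(\sigma_0,0)}{\varepsilon_0}\ge1. \tag{6.1}$$

*If (6.1) fails, there are $K$ and $\delta>0$ for which more than $\exp(\kappa_0n)$ calls are needed, for all $n\ge n_0$.*

(ii) *Let $\mathcal S=\mathbf R^2_+$, $C\ge2$ and $\alpha,\beta\ge0$. The profile $(C\sigma+\alpha\varepsilon,\ C\varepsilon+\beta\sigma)$ is tractable if and only if*

$$\alpha\beta\ge\tfrac14.$$

*In that case Algorithm 3.1 attains it in $O(\delta^{-5})$ calls, independently of $n$. Otherwise the lower bound in (i) applies.*

(iii) *If $\mathcal S$ is totally ordered componentwise, then $(2\sigma,2\varepsilon)$ is tractable. This covers the cases where $\sigma$, $\varepsilon$ or their ratio is known.*

*Proof* (i) If (6.1) fails, choose $s>A(0,\varepsilon_0)$ and $e>B(\sigma_0,0)$ satisfying (5.1). Let $E=1+\max\{B(0,\varepsilon_0),A(\sigma_0,0)\}$ and apply Theorem 5.1. Enlarge $K$ to exceed $\sigma_0$ and $\varepsilon_0$, and put

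$$\delta=\min\{1,\ r,\ s-A(0,\varepsilon_0),\ e-B(\sigma_0,0)\}.$$

The oracle (5.2) has error bound $(0,\varepsilon_0)$ for $(f,c_1)$, and error bound $(\sigma_0,0)$ for $(f,c_0)$. The guarantees for these two instances imply (V) and (G), respectively. Both hold with probability at least $1/3$, so Theorem 5.1(ii) applies.

(ii) If $\alpha\beta\ge1/4$, Lemma 2.3(i) and Theorem 6.1 certify $(\sigma+\alpha\varepsilon,\varepsilon+\beta\sigma)$. By Lemma 2.2(i), the output attains the profile $(2\sigma+\alpha\varepsilon,2\varepsilon+\beta\sigma)$ for the true problem.

Conversely, the left side of (6.1) equals $\alpha\varepsilon_0/\sigma_0+\beta\sigma_0/\varepsilon_0$. Its infimum over positive $\sigma_0,\varepsilon_0$ is $2\sqrt{\alpha\beta}$. So (6.1) fails for some pair when $\alpha\beta<1/4$.

(iii) Combine Lemma 2.3(ii), Theorem 6.1 and Lemma 2.2(i). □

Only the ratio $\sigma_0/\varepsilon_0$ matters in the proof of (ii). The threshold is therefore the same if both errors are promised to be below any given positive number.

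Inequality (6.1) also restricts nonlinear guarantees. If $A(0,\varepsilon)=0$ for every $\varepsilon$, it forces $B(\sigma,0)\ge\varepsilon$ for all $\sigma,\varepsilon>0$, which is impossible. So no tractable profile on $\mathbf R^2_+$ gives zero feasibility and complementarity error whenever the values are exact. By symmetry, none gives zero stationarity error whenever the subgradients are exact. In particular, a stationarity error that depends on $\varepsilon$ alone, as in [11], cannot be kept at subexponential cost for (1.1), whatever finite function of $(\sigma,\varepsilon)$ is allowed for feasibility and complementarity.

Finally, we return to the full function class of [17].

**Theorem 6.3** *Let $f,c$ be lower-$C^1$, let the oracle satisfy (2.3), and let $\alpha,\beta>0$ with $\alpha\beta\ge1/4$. Run Algorithm 3.1 from arbitrary points of $\mathcal X$, with $\mathcal S=\mathbf R^2_+$, the profile $(\sigma+\alpha\varepsilon,\varepsilon+\beta\sigma)$, and positive parameters $r_j\to0$, $\delta_j\to0$. Every run terminates. Every accumulation point of the outputs satisfies (2.2) with*

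$$s=2\sigma+\alpha\varepsilon,\qquad e=2\varepsilon+\beta\sigma.$$

*Proof* Theorem 4.1 applies to every run. Since $\omega(r_j)\to0$, its pairs $p'_j$ converge to $(\sigma,\varepsilon)$. Lemma 2.2(i) shows that the outputs are $(r_j,s_j,e_j)$-FJ points with $s_j\to s$ and $e_j\to e$. Lemma 2.1 gives the conclusion. □

## References

1. van Ackooij, W., Sagastizábal, C.: Constrained bundle methods for upper inexact oracles with application to joint chance constrained energy problems. SIAM J. Optim. **24**, 733–765 (2014)
2. Berahas, A.S., Curtis, F.E., Zebiane, L.: Gradient sampling for noisy nonsmooth nonconvex optimization. arXiv:2604.00278 (2026)
3. Bernasconi, M., Castiglioni, M., Celli, A., Hollender, A.: Min-max optimization requires exponentially many queries. arXiv:2605.13806 (2026)
4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
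5. Daniilidis, A., Georgiev, P.: Approximate convexity and submonotonicity. J. Math. Anal. Appl. **291**, 292–301 (2004)
6. de Oliveira, W., Sagastizábal, C., Lemaréchal, C.: Convex proximal bundle methods in depth: a unified analysis for inexact oracles. Math. Program. **148**, 241–277 (2014)
7. Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)
8. Ding, Y., Yuan, Y.: Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739 (2026)
9. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
10. Grimmer, B., Jia, Z.: Goldstein stationarity in Lipschitz constrained optimization. arXiv:2310.03690 (2023)
11. Hare, W., Sagastizábal, C., Solodov, M.: A proximal bundle method for nonsmooth nonconvex functions with inexact information. Comput. Optim. Appl. **63**, 1–28 (2016)
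12. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complexity **5**, 379–416 (1989)
13. Kiwiel, K.C.: A proximal bundle method with approximate subgradient linearizations. SIAM J. Optim. **16**, 1007–1023 (2006)
14. Kiwiel, K.C.: A method of centers with approximate subgradient linearizations for nonsmooth convex optimization. SIAM J. Optim. **18**, 1467–1489 (2008)
15. Kornowski, G.: The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837 (2026)
16. Lepskii, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454–466 (1991)
17. Lv, J., Pang, L.-P., Meng, F.-Y.: A proximal bundle method for constrained nonsmooth nonconvex optimization with inexact information. J. Glob. Optim. **70**, 517–549 (2018)
18. Nash, J.: $C^1$ isometric imbeddings. Ann. Math. **60**, 383–396 (1954)
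19. Noll, D.: Bundle method for non-convex minimization with inexact subgradients and function values. In: Computational and Analytical Mathematics, pp. 555–592. Springer, New York (2013)
20. Oztoprak, F., Byrd, R.: A noise tolerant SQP algorithm for inequality constrained optimization. arXiv:2604.14368 (2026)
21. Oztoprak, F., Byrd, R., Nocedal, J.: Constrained optimization in the presence of noise. arXiv:2110.04355 (2021)
22. Rubinstein, A.: Settling the complexity of computing approximate two-player Nash equilibria. arXiv:1606.04550 (2016)
23. Spingarn, J.E.: Submonotone subdifferentials of Lipschitz functions. Trans. Am. Math. Soc. **264**, 77–89 (1981)
24. Wolfe, P.: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Stud. **3**, 145–173 (1975)
25. Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. In: International Conference on Machine Learning, pp. 11173–11182 (2020)
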